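# How Small Can the Gradient Be in Every Direction? A Polynomial Barrier in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $T$ stochastic gradients of variance $\mathcal V$, recursive regularization makes the gradient of any smooth, strongly convex function as small in *norm* as the error of a sample mean, up to logarithms. The Polyak–Ruppert theorem says that, asymptotically, averaged SGD matches a sample mean in *every direction*. We prove that no algorithm has this stronger guarantee uniformly over smooth, strongly convex functions, even under additive isotropic Gaussian noise.

A sample mean in $\mathbb R^d$ has squared error $\mathcal V/(dT)$ in each direction. We show that every stochastic gradient method loses a factor $\widetilde\Omega(\sqrt{\min\{d,\kappa\}})$ against this rate, where $\kappa$ is the condition number. A method with near-optimal gradient norm loses a factor $\widetilde\Omega(d)$, and this is tight. The loss is in the leading statistical term, and no polynomial burn-in removes it. On the same instances, stochastic gradient methods need $\widetilde\Omega(\sqrt{\min\{d,\kappa\}})$ times more samples than empirical risk minimization.

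## 1 Introduction

Suppose we minimize a smooth, strongly convex $f\colon\mathbb R^d\to\mathbb R$ using $T$ stochastic gradients whose noise has covariance $\Sigma$. There are two well-known senses in which the output $\overline x$ can have an optimally small gradient.

The first is asymptotic. For a fixed $f$ with a regular Hessian, averaged SGD satisfies $\sqrt T\,\nabla f(\overline x)\Rightarrow N(0,\Sigma)$ [16, 17]. Thus every directional derivative at $\overline x$ is as small as the error in estimating it from $T$ samples.

The second is non-asymptotic. Allen-Zhu's method SGD3 [2] achieves $\mathbb E\|\nabla f(\overline x)\|\le\widetilde O(\sqrt{\operatorname{tr}\Sigma/T})$. It assumes nothing about the continuity of the Hessian, and this term depends only polylogarithmically on the condition number. However, it controls only the norm.

This paper asks whether one algorithm can do both:

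> *Can the gradient of every smooth, strongly convex function be made as small as the error of a sample mean in every direction, up to logarithmic factors?*

We prove that the answer is no.

**Motivation.** We see two reasons to study directional guarantees.

- Small gradients are often used through their linear functionals. In the dual approach to constrained problems [15], $\langle v,\nabla f\rangle$ is the violation of an aggregated constraint. In matrix scaling, it can be the excess mass on a set of rows. A norm bound may overstate the square of such a quantity by a factor $d$.
- Empirical risk minimization (ERM) has the directional guarantee. If $f_i(x)=f(x)+\langle\xi_i,x\rangle$, the minimizer $\widehat x$ of $\frac1n\sum_if_i$ satisfies $\nabla f(\widehat x)=-\frac1n\sum_i\xi_i$ exactly. So our question is whether one gradient per sample is statistically as good as ERM.

### 1.1 Review: Prior Work on Small Gradients

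Foster et al. [8] showed that the rate $T\propto\varepsilon^{-2}$ of SGD3 is optimal. They also showed that, up to logarithms, the complexity of making the gradient norm small is the *sum* of the deterministic complexity and the sample complexity. For the norm, then, first-order access costs only logarithms in the statistical term.

Many finite-sample refinements of the Polyak–Ruppert theorem are known; see for instance [9, 10, 12, 14]. They use a quadratic objective, regularity of the Hessian, or several gradients of the same sample. We know of no earlier lower bound showing that directional guarantees need such an assumption.

### 1.2 Our Results

We use the simplest noise, $N(0,\frac{\mathcal V}d\mathbf I)$. For a given algorithm, let $\alpha$ be the worst case of $\mathbb E\|\nabla f(\overline x)\|$ over functions of condition number $\kappa$. Let $\beta$ be the worst case of $\mathbb E|\langle v,\nabla f(\overline x)\rangle|$ over such functions and *fixed* unit vectors $v$. A sample mean has $\alpha^2\approx\mathcal V/T$ and $\beta^2\approx\mathcal V/(dT)$.

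**Theorem 1** (informal). *For every algorithm and every $k$ with $\operatorname{polylog}(dT)\le k\lesssim\sqrt{\min\{d,\kappa\}}$,*
$$\alpha+k\beta\ \ge\ \widetilde\Omega\big(\sqrt{k\mathcal V/T}\big).$$

The largest choice of $k$ answers our question.

**Theorem 2** (informal). *Every algorithm has $\beta^2\ge\widetilde\Omega\big(\sqrt{\min\{d,\kappa\}}\cdot\frac{\mathcal V}{dT}\big)$.*

In high dimension, the factor $\sqrt\kappa$ that recursive regularization removes from the norm guarantee therefore cannot be removed from the directional one. Other choices of $k$ give tight bounds.

**Theorem 3** (informal). *Every algorithm with $\alpha^2\le\widetilde O(\mathcal V/T)$ has $\beta^2\ge\widetilde\Omega(\mathcal V/T)$, once $d$ and $\kappa$ exceed a polylogarithm. If $\kappa\ge d$, the smallest possible value of $\alpha\beta$ is $\widetilde\Theta(\mathcal V/T)$. SGD3 attains both bounds.*

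In words, any method that is near-optimal in norm must, on some function, leave an inverse-polylogarithmic fraction of its error along one fixed direction.

**Theorem 4** (informal). *There is a family of functions on which ERM locates the minimizer to relative error $1/4$ from $n$ samples, while no algorithm reaches relative error $3/4$ with fewer than $\widetilde\Omega(\sqrt{\min\{d,\kappa\}}\cdot n)$ stochastic gradients.*

| method | $\alpha^2$ | $\beta^2$ | see |
|---|---|---|---|
| ERM (reuses samples) | $\mathcal V/T$ | $\mathcal V/(dT)$ | above |
| SGD3 | $\mathcal V/T$ | $\mathcal V/T$ | [2] |
| SGD, small constant step | $\kappa\mathcal V/T$ | $\kappa\mathcal V/(dT)$ | Section 4 |
| **lower bound**, all methods | | $\sqrt{\min\{d,\kappa\}}\,\mathcal V/(dT)$ | Theorem 2 |
| **lower bound**, norm-optimal methods | $\mathcal V/T$ (assumed) | $\mathcal V/T$ | Theorem 3 |

Table 1: Leading terms, with logarithmic factors hidden.

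*Remark* 1.1. The hard function depends on $T$, as it must in view of the asymptotic theory. If $\alpha$ is unrestricted, we do not determine the optimal $\beta^2$. Its overhead over a sample mean lies between $\sqrt{\min\{d,\kappa\}}$ and $\min\{d,\kappa\}$, up to logarithms.

### 1.3 Our Techniques

The hard functions are smoothed ellipsoidal norms $\sqrt{r^2+\|x-x^\circ\|_{\mathbf H}^2}$, plus a small quadratic. The matrix $\mathbf H$ is the identity outside a hidden $k$-dimensional subspace, and is a Wishart matrix on that subspace. Away from $x^\circ$, the gradient is either large or has a large component along a few flat directions. So the algorithm has to find $x^\circ$.

With exact gradients this takes about $k$ queries, as in [5]. With noise, estimating one gradient to constant relative accuracy takes a large batch. We show that the two costs *multiply*. The difficulty is that an algorithm may spread its budget over many very noisy queries, which span all of $\mathbb R^d$. We handle this in two steps.

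**Step 1: confine the queries.** Inside the hidden subspace, all queries stay close to a Krylov space of small dimension. We compare the true oracle with logarithmically many truncated oracles. Each further Krylov layer halves the squared distance.

**Step 2: hide the solution.** What leaks outside this Krylov space is too large for a direct information bound. Instead we compute the posterior of the Wishart matrix in a linearized model. A curvature argument shows that the posterior keeps the solution spread over all unexplored directions.

### 1.4 Roadmap

Section 2 collects standard tools, and Section 3 states the model and the theorems. Section 4 reviews upper bounds. Section 5 derives the theorems from one lemma, which is proved in Sections 6 and 7. Appendix A discusses other related work.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|x\|_{\mathbf H}^2=x^\top\mathbf Hx$. The orthogonal projection onto a subspace $W$ is $\mathbf P_W$.

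**Fact 2.1.** *If a random vector $g$ has $\mathbb E|\langle v,g\rangle|\le\beta\|v\|$ for all $v$, then $\mathbb E\|\mathbf Bg\|\le\sqrt2\,\beta\|\mathbf B\|_F$ for every fixed matrix $\mathbf B$.*

*Proof.* For an independent standard Gaussian $Z$, we have $\mathbb E\|\mathbf Bg\|=\sqrt{\pi/2}\;\mathbb E|\langle\mathbf B^\top Z,g\rangle|\le\sqrt{\pi/2}\,\beta\,\mathbb E\|\mathbf B^\top Z\|$. □

**Fact 2.2.** *Suppose two adaptive processes $\mathbb P,\mathbb P'$ generate their $t$-th observation as $g_t+\nu Z_t$ and $g'_t+\nu Z_t$. Here $g_t,g_t'$ are functions of the past and $Z_t$ is a fresh standard Gaussian. Then $\mathrm{KL}(\mathbb P\|\mathbb P')=\frac1{2\nu^2}\mathbb E_{\mathbb P}\sum_t\|g_t-g_t'\|^2$. Moreover, for every event $\mathcal E$,*
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+1}{\log(1/\mathbb P'(\mathcal E))}\qquad\text{and}\qquad|\mathbb P(\mathcal E)-\mathbb P'(\mathcal E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')}.$$

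The next fact consists of the Brascamp–Lieb and Bakry–Émery inequalities [4]. Part (b) uses that $SO(n)$, with the Frobenius metric, has Ricci curvature $(n-2)/4$ [3, Appendix F].

**Fact 2.3.** *Let $\lambda>0$. Every $1$-Lipschitz function has variance at most $1/\lambda$ under*

(a) *a $\lambda$-strongly log-concave density on a convex subset of Euclidean space;*

(b) *a density proportional to $e^{\Phi}$ on $SO(n)$, if $\Phi$ has second derivative at most $\frac{n-2}4-\lambda$ along all unit-speed geodesics.*

**Fact 2.4** ([1, Theorem 1]). *Let $\zeta_t$ be predictable vectors, let $\omega_t$ be fresh $N(0,1)$ variables, and put $\mathbf\Gamma_t=\sum_{i\le t}\zeta_i\zeta_i^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum\nolimits_{i\le t}\omega_i\zeta_i\Big\|^2_{(\mathbf I+\mathbf\Gamma_t)^{-1}}\le\log\det(\mathbf I+\mathbf\Gamma_t)+2\log\tfrac1\delta .$$

## 3 Problem Formalization

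Let $\mathcal F$ be the class of $\sigma$-strongly convex, $L$-smooth functions on $\mathbb R^d$ whose minimizer satisfies $\|x^*\|\le R$. Put $\kappa=L/\sigma$. A query at $x$ returns
$$\nabla f(x)+\xi,\qquad\xi\sim N\big(0,\tfrac{\mathcal V}d\mathbf I\big)\ \text{drawn afresh.}$$
This is the gradient of the sample $f+\langle\xi,\cdot\rangle$, which is itself smooth and strongly convex.

An *algorithm* knows $d,\sigma,L,R,\mathcal V,T$, makes $T$ adaptive queries, and outputs a point $\overline x$. It may be randomized, and its computation is unrestricted. Each sample is used at one point only. Define
$$\alpha\overset{\rm def}=\sup_{f\in\mathcal F}\mathbb E\|\nabla f(\overline x)\|,\qquad\beta\overset{\rm def}=\sup_{f\in\mathcal F}\ \sup_{\|v\|=1}\mathbb E|\langle v,\nabla f(\overline x)\rangle| .$$
Fact 2.1 gives $\beta\le\alpha\le\sqrt{2d}\,\beta$. A lower bound on $\beta$ also bounds the second-moment matrix and the sub-Gaussian norm of $\nabla f(\overline x)$ from below.

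Throughout, $\ell\overset{\rm def}=\log(dT)$. We assume $T\ge\mathcal V/(\sigma R)^2$ in all four theorems. The symbols $c\le1$ and $C,C'$ denote positive absolute constants.

> **Theorem 1.** *For every algorithm and every integer $k$ with $C\ell^2\le k\le c\sqrt{\min\{d,\kappa\}}$,*
> $$\alpha+k\beta\ \ge\ c\,\sqrt{\frac{k\mathcal V}{T\ell^3}} .$$

> **Theorem 2.** *If $\min\{d,\kappa\}\ge C'\ell^4$, every algorithm has $\beta^2\ge\Omega\Big(\frac{\sqrt{\min\{d,\kappa\}}}{\ell^3}\cdot\frac{\mathcal V}{dT}\Big)$.*

> **Theorem 3.** (a) *Let $M\ge1$ and $\min\{d,\kappa\}\ge C'M^4\ell^6$. Every algorithm with $\alpha\le M\sqrt{\mathcal V/T}$ has $\beta\ge\Omega\big(\frac1{M\ell^3}\sqrt{\mathcal V/T}\big)$.*
>
> (b) *If $\kappa\ge d\ge C'\ell^4$, every algorithm has $\alpha\beta\ge\Omega\big(\frac{\mathcal V}{T\ell^5}\big)$.*

> **Theorem 4.** *For every $k$ as in Theorem 1, there is a family $\mathcal F_k\subset\mathcal F$ with the following properties.*
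>
> (a) *On every $f\in\mathcal F_k$, ERM with $n\ge C'\ell^3T/k$ samples has $\|\widehat x-x^*\|\le\frac14\|x^*\|$ with probability at least $0.9$.*
>
> (b) *Every algorithm has, on some $f\in\mathcal F_k$, $\|\overline x-x^*\|\ge\frac34\|x^*\|$ with probability at least $0.8$.*

## 4 Review: What Existing Methods Achieve

This section is for comparison only, and the lower bounds do not use it.

**SGD3.** For $\kappa\ge2$ and $T\ge\Omega(\kappa\log\kappa)$, Theorem 3(a) of [2] gives
$$\mathbb E\|\nabla f(\overline x)\|\le O\big(\sqrt{\mathcal V/T}\,\log^{3/2}\kappa\big)+(1-1/\kappa)^{\Omega(T/\log\kappa)}\sigma R .$$
Once $T\ge\widetilde\Omega(\kappa)$, this yields $\beta^2\le\alpha\beta\le\alpha^2\le O(\mathcal V\log^3\kappa/T)$. So Theorem 3(b) is tight up to logarithms, and so is Theorem 3(a) for polylogarithmic $M$.

**A direction named in advance.** Given a unit vector $v$, let $\mathbf J=\mathbf I+(\sqrt d-1)vv^\top$. The function $z\mapsto f(\mathbf Jz)$ has condition number at most $d\kappa$ and variance at most $2\mathcal V$. For $T\ge\widetilde\Omega(d\kappa)$, running SGD3 on it gives $\mathbb E\|\mathbf J\nabla f(\overline x)\|\le\widetilde O(\sqrt{\mathcal V/T})$. This is the sample-mean rate both in norm and along $v$. The barrier comes from having to serve all directions with one output.

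**SGD with a small constant step.** SGD from $0$ with step $\eta\le1/L$ is the Langevin algorithm for $p\propto e^{-f/\vartheta}$, where $\vartheta=\eta\mathcal V/(2d)$. By [6, Theorem 1], its last iterate is within 2-Wasserstein distance
$$(1-\eta\sigma)^T\big(R+\sqrt{\vartheta d/\sigma}\big)+1.65\,\kappa\sqrt{\eta\vartheta d}$$
of $p$. Integration by parts gives $\mathbb E_p\langle v,\nabla f\rangle^2\le\vartheta L$. Take $\eta=\lambda/(\sigma T)$ with $\lambda=\log(e+\kappa d+L^2R^2dT/\mathcal V)$. For $T\ge\lambda d\kappa^3$, the displayed distance is $O(\sqrt{\vartheta/L})$. Hence $\beta^2\le O(\vartheta L)=O(\lambda\kappa\mathcal V/(dT))$.

## 5 The Hard Instances

### 5.1 A Lemma on Noisy Matrix–Vector Products

Index the coordinates of $\mathbb R^{k+1}$ and $\mathbb R^{d+1}$ from $0$. Draw independently

- $\mathbf A\in\mathbb R^{k\times(k+1)}$ with i.i.d. $N(0,\frac1{9k})$ entries, and
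- an isometry $\mathbf U\colon\mathbb R^{k+1}\to\mathbb R^{d+1}$, uniform subject to $\mathbf Ue_0=e_0$.

Define
$$\mathbf Q=\mathbf A^\top\mathbf A,\qquad\mathbf P=\mathbf I-\mathbf U\mathbf U^\top,\qquad\mathbf M=\mathbf P+\mathbf U\mathbf Q\mathbf U^\top .$$
Let $u$ be a unit null vector of $\mathbf Q$, so that $\mathbf Uu$ spans the kernel of $\mathbf M$. By the standard bound on Gaussian matrices, $\|\mathbf Q\|\le1$ with probability $1-e^{-\Omega(k)}$.

For $r,\nu>0$, consider the oracle that answers $x\in\mathbb R^{d+1}$ with
$$\frac{\mathbf Mx}{s(x)}+\nu Z,\qquad s(x)\overset{\rm def}=\sqrt{r^2+x^\top\mathbf Mx},\qquad Z\sim N(0,\mathbf I).\tag{5.1}$$

**Lemma 5.1** (main lemma). *There is an absolute constant $c_1\in(0,1]$ such that the following holds. Suppose $C\ell^2\le k\le\sqrt d$ and $T/\nu^2\le c_1kd/\ell^3$. Then the output $x$ of any algorithm making $T$ queries to (5.1) satisfies $|\langle x,\mathbf Uu\rangle|\le\frac12\|x\|$ with probability at least $0.9$.*

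Estimating one answer to constant accuracy takes about $d\nu^2$ queries. The lemma says that $\widetilde\Omega(k)$ such batches are needed, however the queries are arranged.

### 5.2 From Matrices to Convex Functions

Write $\mathbf A=[a_0\ \ \mathbf A_1]$, and let $\mathbf U_1\in\mathbb R^{d\times k}$ be the lower right block of $\mathbf U$. Put
$$x^\circ=-\mathbf U_1\mathbf A_1^{-1}a_0,\qquad\mathbf H=\mathbf I-\mathbf U_1\mathbf U_1^\top+\mathbf U_1\mathbf A_1^\top\mathbf A_1\mathbf U_1^\top,\qquad b=\|(1,x^\circ)\| .$$
Then $(1,x^\circ)=\pm b\,\mathbf Uu$, and $(1,x)^\top\mathbf M(1,x)=\|x-x^\circ\|_{\mathbf H}^2$ for all $x\in\mathbb R^d$.

**Claim 5.2.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $0.9$,*
$$\|\mathbf Q\|\le1,\qquad\sqrt k/C_0\le b\le C_0\sqrt k,\qquad\|\mathbf A_1^{-1}\|_F\le C_0k .\tag{5.2}$$

*Proof.* The kernel of $\mathbf A$ is a uniformly random line and $b=1/|u_0|$. So the bounds on $b$ fail with probability $O(1/C_0)$.

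Given $\mathbf A_1$, the vector $\mathbf A_1^{-1}a_0$ is a centered Gaussian with mean squared norm $\|\mathbf A_1^{-1}\|_F^2/(9k)$. By Paley–Zygmund, its squared norm exceeds half this value with probability at least $1/12$. Therefore $\Pr[\|\mathbf A_1^{-1}\|_F>C_0k]\le12\Pr[b^2>C_0^2k/18]=O(1/C_0)$. □

Set $r=\frac1{10C_0^2\sqrt k}$ and $\mu=\frac r{2C_0^2k}$, and define
$$h(x)=\sqrt{r^2+\|x-x^\circ\|_{\mathbf H}^2}+\frac\mu2\|x\|^2 .$$

**Claim 5.3.** *Under (5.2), if $\|x-x^\circ\|>b/10$ then $\|\nabla h(x)\|_{\mathbf H^{-1}}\ge\frac12$.*

*Proof.* Let $e=x-x^\circ$. Since $\|\mathbf H^{-1/2}\|\le C_0k$, we have $\|e\|_{\mathbf H}\ge b/(10C_0k)\ge r$. Thus
$$\langle\nabla h(x),e\rangle=\frac{\|e\|_{\mathbf H}^2}{\sqrt{r^2+\|e\|_{\mathbf H}^2}}+\mu\langle x,x-x^\circ\rangle\overset{①}\ge\frac{\|e\|_{\mathbf H}}{\sqrt2}-\frac r8\ge\frac{\|e\|_{\mathbf H}}2 .$$
Here ① uses $\langle x,x-x^\circ\rangle\ge-\|x^\circ\|^2/4\ge-C_0^2k/4$. Cauchy–Schwarz finishes the proof. □

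Finally, rescale:
$$f(x)=G\tau\,h(x/\tau),\qquad G^2=\frac{c_1k\mathcal V}{T\ell^3},\qquad\tau=\frac{G\mu}\sigma .$$
Let $\mathcal F_k$ be the set of these functions for which (5.2) holds. We check that $\mathcal F_k\subset\mathcal F$.

- The function $f$ is $\sigma$-strongly convex by the choice of $\tau$.
- The function $h$ is $(1/r+\mu)$-smooth. So $f$ is $\sigma(1+200C_0^6k^2)$-smooth, and this is at most $L$ when $c$ is small.
- The minimizer of $h$ has norm at most $\|x^\circ\|$. So $\|x^*\|\le C_0\sqrt k\,\tau\le G/(k\sigma)\le\sqrt{\mathcal V/T}/\sigma\le R$.

### 5.3 Proofs of Theorems 1–4

*Proof of Theorem 1.* Let $\nu=\sqrt{\mathcal V/d}/G$, so that $T/\nu^2=c_1kd/\ell^3$. One query to (5.1) at $(1,x)$ simulates a stochastic gradient of $f$ at $\tau x$: drop coordinate $0$, add $\mu x$, and multiply by $G$.

By Lemma 5.1, with probability at least $0.9$, the lines through $(1,\overline x/\tau)$ and $(1,x^\circ)$ make an angle of at least $60^\circ$. In that case
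$$\|\overline x/\tau-x^\circ\|\ge\tfrac{\sqrt3}2\,b .\tag{5.3}$$
By Claim 5.2 and averaging, there is a fixed $f\in\mathcal F_k$ on which (5.3) holds with probability at least $0.8$. For this $f$, put $g=\nabla f(\overline x)=G\nabla h(\overline x/\tau)$. Then
$$0.4\,G\overset{①}\le\mathbb E\|g\|_{\mathbf H^{-1}}\le\mathbb E\|g\|+\mathbb E\|\mathbf A_1^{-\top}\mathbf U_1^\top g\|\overset{②}\le\alpha+\sqrt2\,C_0k\beta .$$
Here ① is Claim 5.3, and ② is Fact 2.1 with (5.2). □

*Proof of Theorem 2.* Take $k=\lfloor c\sqrt{\min\{d,\kappa\}}\rfloor$ in Theorem 1, and use $\alpha+k\beta\le3\sqrt d\,\beta$. □

*Proof of Theorem 3.* (a) Take $k=\Theta(M^2\ell^3)$ large enough that the right side of Theorem 1 is at least $2M\sqrt{\mathcal V/T}$. Then $k\beta\ge M\sqrt{\mathcal V/T}$.

(b) We may assume $\alpha<\infty$. Let $k$ be the admissible integer closest to $\alpha/\beta\in[1,\sqrt{2d}]$. Then $\Omega(\alpha/\beta)\le k\le O(\ell^2\alpha/\beta)$. So Theorem 1 gives
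$$\frac{c^2\mathcal V}{T\ell^3}\le\frac{2\alpha^2}k+2k\beta^2\le O(\ell^2\alpha\beta).\qquad\square$$

*Proof of Theorem 4.* Claim 5.3 gives $\|x^*/\tau-x^\circ\|\le b/10$. Since $k$ is large, it follows that $0.89\,b\le\|x^*/\tau\|\le b$. Part (b) now follows from (5.3).

For (a), $\nabla f(\widehat x)$ is minus the average of $n$ noise vectors. Hence
$$\mathbb E\|\nabla f(\widehat x)\|_{\mathbf H^{-1}}^2=\frac{\mathcal V}{dn}\operatorname{tr}\mathbf H^{-1}\le\frac{\mathcal V(d+C_0^2k^2)}{dn}\le\frac{G^2}{40}$$
for large $C'$. By Markov's inequality and Claim 5.3, $\|\widehat x/\tau-x^\circ\|\le b/10$ with probability at least $0.9$. In that case $\|\widehat x-x^*\|\le\tau b/5\le\|x^*\|/4$. □

## 6 Step 1: Confining the Queries

We now begin the proof of Lemma 5.1, with three reductions.

- We fix the algorithm's internal randomness.
- We assume $\nu\ge1$. Otherwise, simulate each query by averaging $m=\lceil\nu^{-2}\rceil$ queries of noise level $\nu\sqrt m$. This preserves $T/\nu^2$ and uses at most $d^2$ queries.
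- We let the algorithm query its output last.

We keep the original value of $\ell$ and write $T$ for the new number of queries. Then
$$\log(2T)\le3\ell\qquad\text{and}\qquad T/\nu^2\le\Lambda\overset{\rm def}=2c_1kd/\ell^3 .$$

Constants are chosen in this order: a small $\gamma$, then a small $c_1$, then a large $C$. The $O(\cdot)$ notation hides none of them. Let $D$ be the largest integer with $2^{-D}\ge12k/d$, and set
$$\rho=2^{-D}\le24k/d,\qquad N=\lfloor\gamma k/\ell\rfloor .$$
Note that $1\le D\le2\ell$.

**The marking rule.** For the $t$-th query $x_t$, write $y_t=\mathbf U^\top x_t$. For the analysis we keep a list of *marked* vectors, initially just $e_0$, and the Krylov spaces
$$K_j=\operatorname{span}\{\mathbf Q^iy:\ y\text{ marked},\ 0\le i\le j\}.$$
Call $x_t$ *$j$-surprising* if, at the time it is made,
$$\operatorname{dist}(y_t,K_j)^2>2^{-j}\|\mathbf Px_t\|^2 .$$
If $x_t$ is $j$-surprising for some $j\in[D]$, we mark $y_t$ and update the spaces. After the update we always have
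$$\operatorname{dist}(y_t,K_j)^2\le2^{-j}\|\mathbf Px_t\|^2\qquad\text{for all }j\in[D].\tag{6.1}$$

**Lemma 6.1.** *For every fixed $\mathbf A$ with $\|\mathbf Q\|\le1$, fewer than $N$ queries are marked with probability at least $0.99$.*

Let $\mathcal E_j$ be the event that at least $N$ queries are marked, and that at least $N/D$ of the first $N$ are $j$-surprising. If $N$ queries are marked, then some $\mathcal E_j$ occurs. We bound each $\mathcal E_j$ using its own comparison oracle.

**The truncated oracles.** The $j$-th truncated oracle returns $g'+\nu Z$. For $j=1$ we take $g'=0$. For $j\ge2$, let $y'$ be the projection of $y=\mathbf U^\top x$ onto the updated $K_{j-1}$, and take
$$g'=\frac{x-\mathbf Uy'+\mathbf U\mathbf Qy'}{s'},\qquad s'=\big\|(r,\ x-\mathbf Uy',\ \mathbf Ay')\big\| .$$
Given the Krylov spaces, $g'$ depends on $\mathbf U$ only through its restriction to $K_j$.

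Let $\mathbb P$ be the joint law of $\mathbf U$ and the responses under (5.1). Let $\mathbb P_j$ be the same law under the $j$-th truncated oracle. The marking rule runs in both.

**Claim 6.2.** $\mathrm{KL}(\mathbb P\|\mathbb P_j)\le9\cdot2^{-j}\Lambda$.

*Proof.* Let $g=\mathbf Mx/s$ with $s=s(x)$. By Fact 2.2, it suffices to show $\|g-g'\|^2\le18\cdot2^{-j}$. For $j=1$ this holds because $\|g\|\le1$.

For $j\ge2$, the formula for $g'$ becomes $g$ when $y'$ is replaced by $y$. Put $e=y-y'$. The two numerators differ by $\mathbf U(\mathbf Q-\mathbf I)e$, which has norm at most $\|e\|$. Also $|s-s'|\le\sqrt2\|e\|$ and $\|g'\|\le\sqrt2$. Hence
$$\|g-g'\|\le\frac{\|e\|}s+\|g'\|\frac{|s-s'|}s\le\frac{3\|e\|}s .$$
Finally, (6.1) gives $\|e\|^2\le2^{1-j}\|\mathbf Px\|^2\le2^{1-j}s^2$. □

**Claim 6.3.** $\mathbb P_j(\mathcal E_j)\le\exp\big(-\frac{2^{-j}dN}{48D}\big)$.

*Proof.* Fix times $t_1<\dots<t_N$ and a set $I\subseteq[N]$ with $|I|\ge N/D$. Consider the modified process that uses the $j$-th truncated oracle but marks exactly at these times. It agrees with the original process up to time $t_N$ whenever these are the first $N$ marking times of the original.

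In the modified process we reveal $\mathbf U$ gradually. At the start we reveal it on $K_j$. At time $t_i$ we reveal $\mathbf U^\top x_{t_i}$, and then $\mathbf U$ on the enlarged $K_j$. All queries and responses are functions of the revealed data and the noise.

Condition on everything revealed before time $t_i$, including the past noise. Let
$$E=\mathbf UK_j+\operatorname{span}\{x_{t_1},\dots,x_{t_{i-1}}\}.$$
The subspace $F=\mathbf U(K_j^\perp)$ lies in $E^\perp$, because the earlier marked vectors lie in $K_j$. Each revealed quantity is unchanged when $\mathbf U$ is composed with an orthogonal map that fixes $E$ pointwise. By induction over the revelations, the conditional law of $\mathbf U$ is invariant under these maps.

So $F$ is a uniformly random subspace of $E^\perp$ of some dimension $k'\le k$. Its orthogonal complement $F'$ in $E^\perp$ has dimension $d'\ge d-k-N\ge d/2$, and is orthogonal to the range of $\mathbf U$.

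The query $x=x_{t_i}$ is fixed by the conditioning. It satisfies $\operatorname{dist}(\mathbf U^\top x,K_j)=\|\mathbf P_Fx\|$ and $\|\mathbf Px\|\ge\|\mathbf P_{F'}x\|$. Write $a=2^{-j}\in[12k/d,1]$. With independent chi-square variables, the probability that $x$ is $j$-surprising is at most
$$\Pr[\chi^2_{k'}>a\chi^2_{d'}]\le\mathbb E\,e^{(\chi^2_{k'}-a\chi^2_{d'})/4}\le2^{k/2}(1+a/2)^{-d/4}\le e^{k/2-ad/12}\le e^{-ad/24}.$$

Whether $x$ is $j$-surprising is determined by the data revealed at time $t_i$. So all $x_{t_i}$ with $i\in I$ are $j$-surprising with probability at most $e^{-adN/(24D)}$.

There are at most $(2T)^N$ choices of the times and of $I$. The claim follows by a union bound, since $\frac{ad}{48D}\ge\frac k{8\ell}\ge3\ell\ge\log(2T)$. □

*Proof of Lemma 6.1.* By Fact 2.2 and the two claims,
$$\sum_{j=1}^D\mathbb P(\mathcal E_j)\le\sum_{j=1}^D\frac{48D\,(9\cdot2^{-j}\Lambda+1)}{2^{-j}dN}\le O\Big(\frac{\ell^2\Lambda}{dN}+\frac{\ell^2}{kN}\Big)\le O\Big(\frac{c_1}\gamma+\frac1C\Big)\le0.01 .\qquad\square$$

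## 7 Step 2: Hiding the Null Vector

Now fix $\mathbf U$ and let $\mathbf Q$ be random. We introduce an *observer* who knows $\mathbf U$, watches the algorithm, and computes a few exact products with $\mathbf Q$. The observer's subspace will nearly contain every $y_t$, yet be nearly orthogonal to $u$.

### 7.1 The Observer

The observer keeps a subspace $W\subseteq\mathbb R^{k+1}$ on which it knows $\mathbf Q$. Associated with $W$ is a decomposition $\mathbf Q=\mathbf Q_W+\mathbf S$, where $\mathbf Q_W$ is known and $\mathbf S$ is the Schur complement. Initially $W=\{0\}$ and $\mathbf S=\mathbf Q$.

To *extend* $W$ by a unit vector $w\in W^\perp$, the observer learns $\mathbf Sw$, adds $w$ to $W$, and moves $\mathbf Sww^\top\mathbf S/(w^\top\mathbf Sw)$ from $\mathbf S$ to $\mathbf Q_W$. Thus $0\preceq\mathbf S\preceq\mathbf Q$ and $\mathbf S$ vanishes on $W$. We view $\mathbf S$ as a matrix on $W^\perp$, and write $n=\dim W^\perp$.

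The observer also records pairs of vectors $(\zeta_t,Y_t)$, specified below. From the pairs recorded so far it forms
$$\mathbf\Gamma=\sum_t\zeta_t\zeta_t^\top,\qquad\mathbf\Pi=\mathbf P_{W^\perp}\mathbf\Gamma\mathbf P_{W^\perp},\qquad\mathbf B=\mathbf P_{W^\perp}\sum_t(Y_t-\mathbf Q_W\zeta_t)\zeta_t^\top\,\mathbf P_{W^\perp}.$$
These define the function $\Phi(\mathbf S)=\operatorname{tr}(\mathbf B\mathbf S)-\frac12\operatorname{tr}(\mathbf\Pi\mathbf S^2)$. Let $\pi$ be the law of $\mathbf X^\top\mathbf X$, where $\mathbf X\in\mathbb R^{(n-1)\times n}$ has density proportional to
$$\exp\Big(-\frac{9k}2\|\mathbf X\|_F^2+\Phi(\mathbf X^\top\mathbf X)\Big)\cdot\mathbb I[\|\mathbf X\|\le1].\tag{7.1}$$

Put $\theta=\gamma k/\ell\ge1$. The observer first extends $W$ until it contains $K_D$. It then handles each query $x_t$ as follows.

1. Apply the marking rule. If $x_t$ is the $N$-th marked query, halt. Otherwise extend $W$, one vector at a time, until it contains $K_D$.
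2. Set $z_t=\mathbf P_{W^\perp}y_t$ and
$$\overline s_t^{\,2}=r^2+\|\mathbf Px_t\|^2+y_t^\top\mathbf Q_Wy_t+\mathbb E_{\mathbf S'\sim\pi}[z_t^\top\mathbf S'z_t].$$
3. On seeing the response $o_t$, record
$$\zeta_t=\frac{z_t}{\nu\overline s_t},\qquad Y_t=\frac1\nu\Big(\mathbf U^\top o_t-\frac{\mathbf Q(y_t-z_t)}{\overline s_t}\Big).$$
4. While $\|\mathbf\Pi\|>\theta$, extend $W$ by a top eigenvector of $\mathbf\Pi$.

In addition, the observer *aborts* as soon as $\|\mathbf B\|>k/100$. Every choice it makes is a function of its *history*, meaning the responses and the exact products seen so far.

**Claim 7.1.** *At all times, $\|z_t\|^2\le\rho\|\mathbf Px_t\|^2\le\rho\,\overline s_t^{\,2}$, $\ \|\mathbf\Pi\|\le2\theta$, and $\dim W\le4\gamma k$.*

*Proof.* The first bound follows from (6.1) and $K_D\subseteq W$. It gives $\|\zeta_t\|^2\le\rho/\nu^2\le1$. So $\|\mathbf\Pi\|\le\theta+1\le2\theta$ and $\operatorname{tr}\mathbf\Gamma\le\rho\Lambda$.

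Containing $K_D$ takes at most $N(D+1)\le3\gamma k$ extensions in total. No extension increases $\operatorname{tr}\mathbf\Pi$, and each extension in Step 4 lowers it by more than $\theta$. So Step 4 makes at most $\rho\Lambda/\theta=O(c_1k/\gamma)\le\gamma k$ extensions. □

### 7.2 The Posterior in a Linearized Model

In the *linearized model*, the algorithm and the observer follow the same rules, but the response is
$$o_t=\mathbf Mx_t/\overline s_t+\nu Z_t .$$
Then $Y_t=\mathbf Q\zeta_t+\mathbf U^\top Z_t$. The remaining part $\mathbf Po_t$ of the response carries no information on $\mathbf Q$.

**Claim 7.2.** *In the linearized model, the law of $\mathbf S$ given the history and the event $\|\mathbf S\|\le1$ is $\pi$.*

*Proof.* Let $\mathcal W_n$ be the law of $\mathbf X^\top\mathbf X$ for an $(n-1)\times n$ matrix $\mathbf X$ with i.i.d. $N(0,\frac1{9k})$ entries. We show by induction that, given the history, $\mathbf S$ has density proportional to
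$$\exp\Big(-\frac12\sum_t\|Y_t-(\mathbf Q_W+\mathbf S)\zeta_t\|^2\Big)\ \propto\ e^{\Phi(\mathbf S)}\tag{7.2}$$
with respect to $\mathcal W_n$. This holds initially, and a response preserves it by Bayes' rule.

For an extension by $w$, we use the Wishart conditioning argument of [5]. Under $\mathcal W_n$, put $q=\mathbf Xw/\|\mathbf Xw\|$. The revealed vector $\mathbf Sw$ is a function of $(\mathbf Xw,q^\top\mathbf X)$. The new Schur complement is $\mathbf X^\top(\mathbf I-qq^\top)\mathbf X$. It is independent of that pair and has law $\mathcal W_{n-1}$. The left side of (7.2) depends only on $\mathbf Q_W+\mathbf S$, which the extension leaves unchanged. So (7.2) is preserved. □

**Claim 7.3.** *Suppose the observer has not aborted. Let $\mathbf S\sim\pi$, and let $\widehat u\in W^\perp$ be a unit null vector of $\mathbf S$. For all $z\in W^\perp$ and all unit $w\in W^\perp$,*
$$\text{(a)}\ \ \operatorname{Var}(z^\top\mathbf Sz)\le\|z\|^4/k,\qquad\qquad\text{(b)}\ \ \mathbb E\langle w,\widehat u\rangle^2\le10/k .$$

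*Proof.* We have $\|\mathbf B\|\le k/100$ and $\|\mathbf\Pi\|\le k/100$. Along any smooth curve of symmetric matrices, at a point with $\|\mathbf S\|\le1$,
$$\frac{d^2}{dt^2}\Phi(\mathbf S)=\operatorname{tr}(\mathbf B\ddot{\mathbf S})-\operatorname{tr}(\mathbf\Pi\mathbf S\ddot{\mathbf S})-\operatorname{tr}(\mathbf\Pi\dot{\mathbf S}^2)\le\frac k{50}\|\ddot{\mathbf S}\|_* .\tag{7.3}$$

(a) Along a line $\mathbf X+t\mathbf\Delta$ with $\|\mathbf\Delta\|_F=1$, we have $\ddot{\mathbf S}=2\mathbf\Delta^\top\mathbf\Delta$, so $\|\ddot{\mathbf S}\|_*=2$. By (7.3), the density (7.1) is $8k$-strongly log-concave on the convex set $\{\|\mathbf X\|\le1\}$. On this set, $\mathbf X\mapsto\|\mathbf Xz\|^2$ is $2\|z\|^2$-Lipschitz. Apply Fact 2.3(a).

(b) Condition on the eigenvalues. Write $\mathbf S=\mathbf O\mathbf S_0\mathbf O^\top$, with $\mathbf S_0$ diagonal and $\mathbf S_0e_n=0$. Since $\mathcal W_n$ is rotation invariant, we may take $\mathbf O\in SO(n)$ with density proportional to $e^{\Phi(\mathbf O\mathbf S_0\mathbf O^\top)}$.

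A unit-speed geodesic has the form $e^{t\mathbf\Delta}\mathbf O$, with $\mathbf\Delta$ skew-symmetric and $\|\mathbf\Delta\|_F=1$. Along it,
$$\ddot{\mathbf S}=\mathbf\Delta^2\mathbf S-2\mathbf\Delta\mathbf S\mathbf\Delta+\mathbf S\mathbf\Delta^2,\qquad\text{so}\qquad\|\ddot{\mathbf S}\|_*\le4 .$$
Claim 7.1 gives $(n-2)/4\ge k/5$. By (7.3), Fact 2.3(b) applies with $\lambda=k/10$.

The function $\mathbf O\mapsto\langle w,\mathbf Oe_n\rangle$ is $1$-Lipschitz. It has mean zero, because negating the last two columns of $\mathbf O$ preserves the density. Since $\widehat u=\pm\mathbf Oe_n$, the bound follows. □

Let $\mathcal G$ be the event that $\|\mathbf Q\|\le1$, the observer never aborts, and the final $W$ satisfies $\|\mathbf P_Wu\|\le\frac14$.

**Lemma 7.4.** *In the linearized model, $\Pr[\mathcal G]\ge0.95$.*

*Proof.* The event $\|\mathbf Q\|>1$ has probability at most $0.01$. We bound the other two ways in which $\mathcal G$ can fail.

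**Aborting.** Let $\mathbf\Xi=\sum_t\mathbf U^\top Z_t\zeta_t^\top$, so that $\mathbf B=\mathbf S\mathbf\Pi+\mathbf P_{W^\perp}\mathbf\Xi\mathbf P_{W^\perp}$. Take a $\frac12$-net of the unit sphere of $\mathbb R^{k+1}$ with at most $5^{k+1}$ points. Apply Fact 2.4 with $\omega_t=\langle v,\mathbf U^\top Z_t\rangle$ for each $v$ in the net.

We have $\log\det(\mathbf I+\mathbf\Gamma)\le(k+1)\log(1+\rho\Lambda)=O(k\ell)$. So, with probability at least $0.99$, $\|\mathbf\Xi(\mathbf I+\mathbf\Gamma)^{-1/2}\|\le O(\sqrt{k\ell})$ at all times. Also $\|(\mathbf I+\mathbf\Gamma)^{1/2}\mathbf P_{W^\perp}\|^2\le1+\|\mathbf\Pi\|\le3\theta$. If $\|\mathbf Q\|\le1$, these bounds give
$$\|\mathbf B\|\le2\theta+O(\sqrt{k\ell\theta})=O(\sqrt\gamma\,k)\le k/100 .$$

**Overlap.** Consider an extension by $w$. Since $0\preceq\mathbf S\preceq\mathbf Q$, the vector $\mathbf P_{W^\perp}u$ is a multiple of the null vector $\widehat u$ of the current $\mathbf S$. Hence $\langle w,u\rangle^2\le\langle w,\widehat u\rangle^2$.

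The vector $w$ is determined by the history, and $\|\mathbf Q\|\le1$ implies $\|\mathbf S\|\le1$. By Claims 7.2 and 7.3(b), each extension contributes at most $10/k$ to $\mathbb E\big[\|\mathbf P_Wu\|^2\,\mathbb I[\|\mathbf Q\|\le1]\big]$. There are at most $4\gamma k$ extensions, so this expectation is at most $40\gamma$. By Markov's inequality,
$$\Pr\big[\|\mathbf P_Wu\|>\tfrac14\text{ and }\|\mathbf Q\|\le1\big]\le640\gamma\le0.01 .\qquad\square$$

### 7.3 Proof of Lemma 5.1

We first transfer Lemma 7.4 to the true oracle. Fix $\mathbf Q$ with $\|\mathbf Q\|\le1$, and stop both models when the observer halts or aborts. Write $s_t=s(x_t)$. Since $\|\mathbf Mx_t\|\le s_t$, the mean responses in the two models differ by
$$\Big\|\frac{\mathbf Mx_t}{s_t}-\frac{\mathbf Mx_t}{\overline s_t}\Big\|\le\frac{|s_t-\overline s_t|}{\overline s_t}\le\frac{|s_t^2-\overline s_t^{\,2}|}{\overline s_t^{\,2}}=\frac{\big|z_t^\top\mathbf Sz_t-\mathbb E_{\mathbf S'\sim\pi}[z_t^\top\mathbf S'z_t]\big|}{\overline s_t^{\,2}} .$$

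Let $\mathrm{KL}_{\mathbf Q}$ denote $\mathrm{KL}(\text{linearized}\,\|\,\text{true})$ for this $\mathbf Q$. By Fact 2.2, it is an expectation under the linearized model, where the posterior is known. Therefore
$$\mathbb E\big[\mathrm{KL}_{\mathbf Q}\cdot\mathbb I[\|\mathbf Q\|\le1]\big]\overset{①}\le\frac1{2\nu^2}\,\mathbb E\sum_t\frac{\|z_t\|^4}{k\,\overline s_t^{\,4}}\overset{②}\le\frac{\Lambda\rho^2}{2k}=O\Big(\frac{c_1k^2}d\Big)\overset{③}\le10^{-4}.$$
Here ① uses $\mathbb I[\|\mathbf Q\|\le1]\le\mathbb I[\|\mathbf S\|\le1]$ together with Claims 7.2 and 7.3(a). Inequality ② uses Claim 7.1, and ③ uses $k\le\sqrt d$.

By Fact 2.2 and Jensen's inequality, $\Pr[\mathcal G]\ge0.94$ under the true oracle. This holds for every $\mathbf U$.

Now let $\mathbf U$ be random again. By Lemma 6.1, with probability at least $0.93$, $\mathcal G$ holds and fewer than $N$ queries are marked. On this event the observer processes the last query, which is the output $x$. Put $y=\mathbf U^\top x$. By Claim 7.1,
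$$|\langle x,\mathbf Uu\rangle|=|\langle y,u\rangle|\le\|y\|\,\|\mathbf P_Wu\|+\|\mathbf P_{W^\perp}y\|\le\big(\tfrac14+\sqrt\rho\big)\|x\|\le\tfrac12\|x\| .\qquad\square$$

# Appendix

## A Other Related Work

**Matrix–vector lower bounds.** Simchowitz, El Alaoui and Recht [18] and Braverman, Hazan, Simchowitz and Woodworth [5] proved lower bounds for algorithms with exact matrix–vector products. We take the Wishart instance and its Schur complement property from [5]. Those bounds count exact queries, and $k+1$ exact products determine our $\mathbf Q$. Lemma 5.1 instead bounds the total signal-to-noise ratio, which accounts for the additional factor $d\nu^2$.

**Isotropic noise.** Marsden, O'Carroll, Sidford and Zhang [13] use directional bounds on the *noise* to speed up cutting-plane methods for objective values. Our results show that such bounds do not carry over to the *gradient at the output*.

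**Borrowed ideas.** The union bound over marking times is a description-length argument of the kind used in adaptive data analysis [7]. Step 4 of the observer is the subspace update rule of online PCA [11].
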